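# Complete causal screening from a few processes at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal screening in a dynamical system begins with a test of local independence for each ordered pair of observed processes. We ask how much can be concluded from these tests alone, allowing for feedback and unobserved processes, and we give the exact answer in the oracle case. The possible outcomes are characterized by six forbidden patterns on three nodes. One rule is missing from the existing ancestry propagation step, and with it the step removes every edge that can soundly be removed. If some pairs are untested, the corresponding decision problem is NP-complete. For tests on at most $m$ processes at a time, we give a necessary and sufficient condition for the outcomes to imply feedback. Whenever they do not, we determine all possible parents and all certain ancestors.

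## 1 INTRODUCTION

Local independence, like Granger noncausality, can be used to learn about the causal graph of a partially observed dynamical system (Eichler, 2013; Meek, 2014; Mogensen et al., 2018). The cheapest tests involve only two processes. They ask whether the past of $\alpha$ helps to predict $\beta$ once the past of $\beta$ is known. These tests form the *trek step* of the screening algorithms of Mogensen (2020). That paper observes that the outcomes can be reused, in the spirit of Magliacane et al. (2016). Its *ancestry propagation* step removes further edges without further tests, and is proved to be sound.

In this paper, we ask whether ancestry propagation is complete. Which edges can be ruled out by the trek step, and which causal relations does it establish? We ask the same about tests on at most $m$ processes, which are the tests available when only $m$ processes can be recorded or modeled jointly.

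The closest results concern other collections of tests. Mogensen and Hansen (2020) show that the graphs with a given local independence model have a greatest element. Mogensen (2023) extends this to weaker equivalences, including those defined by bounding the size of the conditioning set. That theory does not cover the trek step, where the conditioning set changes with the target and a greatest element need not exist (Example 12). Kinnear and Mazumdar (2019) recover a fully observed graph from pairwise Granger tests, assuming at most one directed path between any two nodes. Eichler (2013) gives rules for recognizing true and spurious causes in the presence of latent processes. For random variables, learning from marginal independences is studied by Pearl and Wermuth (1994) and Textor et al. (2015), and learning from small conditioning sets by Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023).

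We settle the pairwise question with no restriction on the causal graph (Section 3). For larger $m$, we determine when the tests imply feedback, and we settle the question whenever they do not (Section 4). This condition is checked from the test outcomes, so acyclicity is never assumed in advance. The proofs of the theorems are collected in the supplementary material.

## 2 GRAPHS AND LOCAL INDEPENDENCE

### 2.1 PARENT GRAPHS

The system has a causal graph $\mathcal D_0$. This is a directed graph (DG) with one node for each coordinate process. We observe a subset $O$ of $n$ nodes. The *parent graph* has node set $O$, and it contains $\alpha\to\beta$ if $\mathcal D_0$ has a directed path from $\alpha$ to $\beta$ whose inner nodes are all unobserved.

A *directed mixed graph* (DMG) may have both directed edges and bidirected edges, $\alpha\leftrightarrow\beta$. We write $\alpha\mathbin{*\!\!\to}\beta$ for an edge of either type with a head at $\beta$. As in Mogensen (2020), every node has a directed loop. We call a graph *acyclic* if it has no directed cycles other than loops. We let $\mathrm{an}(C)$ denote the ancestors of $C$, including $C$ itself. An inner node of a walk is a *collider* if both adjacent edges have a head at it, and otherwise it is a *noncollider*.

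**Definition 1 ($\mu$-separation).** Let $\alpha\notin C$. A walk from $\alpha$ to $\beta$ is *$\mu$-connecting given $C$* if its last edge has a head at $\beta$, its colliders are in $\mathrm{an}(C)$, and its noncolliders are outside $C$. If there is no such walk, $\beta$ is *$\mu$-separated* from $\alpha$ given $C$.

The latent projection of $\mathcal D_0$ is a DMG $\mathcal G_0$ on $O$ with the same $\mu$-separations among the observed nodes (Mogensen and Hansen, 2020). Its directed edges form the parent graph (Mogensen, 2020). Conversely, any DMG is turned into a causal graph by replacing each bidirected edge with an unobserved common parent. We can therefore work with DMGs on $O$.

### 2.2 TESTS OF BOUNDED SIZE

For $\alpha\notin C$, we write $\alpha\rightsquigarrow_C\beta$ if $\beta$ is not locally independent of $\alpha$ given $C$. The *size* of this test is $|C\cup\{\alpha,\beta\}|$. We consider the oracle case under the global Markov property and faithfulness, which is the setting of ancestry propagation. Thus, for the tests that we use, $\alpha\rightsquigarrow_C\beta$ holds if and only if $\beta$ is not $\mu$-separated from $\alpha$ given $C$ in $\mathcal G_0$.

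**Definition 2 (Compatible graph).** Let $2\le m\le n$. A DMG on $O$ is *$m$-compatible* if its $\mu$-separations agree with all tests of size at most $m$. We let $\bar{\mathcal D}_m$ denote the DG of all directed edges that occur in some $m$-compatible graph.

A sound algorithm must retain every edge of the true parent graph. If it only sees tests of size at most $m$, it cannot distinguish between $m$-compatible graphs. Hence $\bar{\mathcal D}_m$ is the smallest sound output. For $m=n$, it is the learning target $\bar{\mathcal D}$ of Mogensen (2020).

## 3 PAIRWISE TESTS

### 3.1 TREK GRAPHS

A *trek* is a nontrivial path without colliders. It is *directed from $\alpha$ to $\beta$* if these are its endpoints and it has a head at $\beta$. For $\alpha\ne\beta$, such a trek exists if and only if $\beta$ is not $\mu$-separated from $\alpha$ given $\{\beta\}$ (Mogensen, 2020).

**Definition 3 (Trek graph).** The *trek graph* of a DMG contains $\alpha\to\beta$ if there is a directed trek from $\alpha$ to $\beta$.

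The trek step outputs the trek graph of $\mathcal G_0$, and this graph determines every test of size two (Lemma 14). For distinct nodes of a DG $\mathcal T$, we write $\alpha<\beta$ if $\alpha\to\beta$ is present and $\beta\to\alpha$ is absent. We write $\alpha\approx\beta$ if both are present.

**Theorem 4.** A DG $\mathcal T$ is the trek graph of some DMG if and only if the following hold for all distinct $\alpha,\beta,\gamma$.

- (T1) If $\alpha<\beta$ and $\beta<\gamma$, then $\alpha<\gamma$.
- (T2) If $\alpha$ is adjacent to $\beta$ and $\beta<\gamma$, then $\alpha$ is adjacent to $\gamma$.
- (T3) If $\alpha<\gamma$ and $\beta<\gamma$, then $\alpha\not\approx\beta$.

In this case, $\mathcal T$ is the trek graph of an acyclic DMG.

The conditions exclude six of the sixteen unlabeled DGs on three nodes. If one of these occurs as an induced subgraph of an estimated network, then a test has erred or an assumption fails. No choice of unobserved processes can explain it. The last statement shows that pairwise tests can never establish feedback.

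### 3.2 COMPLETE ANCESTRY PROPAGATION

Rule (R1) below is the ancestry propagation of Mogensen (2020, Subalgorithm 3). Rule (R2) is the addition.

> **Subalgorithm 1: Complete ancestry propagation**
>
> **input:** the trek graph $\mathcal T$
> **output:** a DG on nodes $O$
>
> For all distinct $\alpha,\beta,\gamma$ with $\beta\to_{\mathcal T}\gamma$, mark the edge $\beta\to\gamma$ if
>
> (R1) $\alpha<\beta$ and $\alpha\not\to_{\mathcal T}\gamma$, or
>
> (R2) $\beta\to_{\mathcal T}\alpha$ and $\gamma\not\to_{\mathcal T}\alpha$.
>
> Return $\mathcal T$ without the marked edges.

The reason for (R2) is that a child carries information about its parent, so it predicts every third process that the parent predicts.

**Theorem 5.** Subalgorithm 1 outputs $\bar{\mathcal D}_2$, and each edge in the output occurs in an acyclic 2-compatible graph. Furthermore, for $\alpha\neq\beta$, the node $\alpha$ is an ancestor of $\beta$ in every 2-compatible graph if and only if $\alpha<\beta$.

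Thus no argument, however many nodes it involves, removes an edge that these two rules retain. Knowing in advance that the system is acyclic does not help either.

### 3.3 MISSING PAIRS

It is essential that every pair is tested.

**Theorem 6.** Suppose that both outcomes of the trek step are given for some of the pairs of nodes, and that the other pairs are untested. It is NP-complete to decide whether some DMG agrees with the outcomes and contains a given edge $\beta\to\gamma$. This holds even if an acyclic DMG that agrees with the outcomes is provided.

## 4 TESTS OF LARGER SIZE

We now fix $m$, write *compatible* for $m$-compatible, and call $C\subseteq O$ *small* if $1\le|C|\le m-1$.

**Definition 7 (Blocks).** Let $C$ be small. For $\alpha\notin C$, let
$$R_C(\alpha)=\{\gamma\in C:\alpha\rightsquigarrow_C\gamma\}.$$
Two nodes of $C$ are in the same *block* if each of these sets contains both or neither of them. For $\gamma\in C$, we let $R_C(\gamma)$ be the block of $\gamma$.

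Every set $R_C(\alpha)$ is a union of blocks and is computed from tests of size at most $m$.

### 4.1 FEEDBACK AND ANCESTRY

**Definition 8 (Asymmetry graph).** The *asymmetry graph* $\mathcal A$ contains $\alpha\to\beta$, for $\alpha\ne\beta$, if

- (A1) $\beta\in R_C(\alpha)$ for every small $C$ with $\beta\in C$ and $\alpha\notin C$, and
- (A2) $R_C(\alpha)\not\subseteq R_C(\beta)$ for some small $C$ with $\alpha\in C$.

Condition (A1) says that the dependence of $\beta$ on $\alpha$ is never explained away. Condition (A2) rules out the edge $\alpha\leftrightarrow\beta$ as its explanation. For $m=2$, the asymmetry graph is the relation $<$.

**Theorem 9.** There is an acyclic compatible graph if and only if $\mathcal A$ is acyclic. In this case, $\mathrm{an}_{\mathcal A}(\beta)\subseteq\mathrm{an}_{\mathcal G}(\beta)$ for every $\beta$ and every compatible $\mathcal G$, cyclic or not, and some compatible graph attains equality for all $\beta$.

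So a cycle in $\mathcal A$ proves that there is feedback among the observed processes. If there is no cycle, the directed paths of $\mathcal A$ are exactly the ancestral relations that the tests establish.

Taking $m=n$, we see that a Markov equivalence class with an acyclic member has a least ancestral relation. This fails for conditional independence. In the class of the chain $1\to2\to3$, node 2 is an ancestor of 1 or of 3, but neither relation holds throughout the class.

### 4.2 PARENT LEARNING

**Theorem 10.** Let $\beta\ne\gamma$ and consider the following conditions.

- (P1) For every small $C$ with $\beta\notin C$, we have $R_C(\beta)\subseteq R_C(\gamma)$, with equality if $\gamma\in C$.
- (P2) If $|C|\le m-2$ and $\alpha,\beta\notin C$, then $\alpha\rightsquigarrow_C\beta$ implies $\alpha\rightsquigarrow_C\gamma$.
- (P3) $\gamma\notin\mathrm{an}_{\mathcal A}(\beta)$.

Every edge $\beta\to\gamma$ of $\bar{\mathcal D}_m$ satisfies (P1) and (P2). If $\mathcal A$ is acyclic, then $\beta\to\gamma$ is in $\bar{\mathcal D}_m$ if and only if (P1)–(P3) hold, and each such edge occurs in an acyclic compatible graph.

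Conditions (P1) and (P2) are of the same kind as the potential-parent conditions of Mogensen and Hansen (2020). For $m=2$, (P2) is the neighborhood inclusion used by Pearl and Wermuth (1994). The main point is sufficiency. A possible edge cannot in general be added to a given compatible graph, but we show that it can be added to a suitable minimal one.

The theorem gives a nonadaptive algorithm. We remove the edges that violate (P1) or (P2), and if $\mathcal A$ is acyclic we also remove those that violate (P3). For fixed $m$, this uses $O(n^m)$ tests and $O(n^{m+1})$ time. The algorithm is always sound, and acyclicity of $\mathcal A$ certifies that its output is optimal.

## 5 EXAMPLES

We first compare Subalgorithm 1 with the two propagation steps of Mogensen (2020). Those steps remove nothing when all pairs are adjacent in the trek graph, as they are in the next two examples.

**Example 11.** For the chain $1\to2\to\dots\to n$, the trek graph has $i<j$ whenever $i$ precedes $j$. Rule (R2), with $\alpha=i+1$, removes $i\to j$ for all $j>i+1$. Of the $\binom n2$ edges, exactly the $n-1$ true ones remain.

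**Example 12.** Let $\mathcal G_0$ have the edges $\alpha\to\gamma$, $\alpha\leftrightarrow\beta$, and $\beta\leftrightarrow\gamma$. Then $\alpha<\gamma$, $\alpha\approx\beta$, and $\beta\approx\gamma$. Rule (R2) removes $\beta\to\gamma$. No set separates $\gamma$ from $\beta$, so this edge is retained by all the screening algorithms of Mogensen (2020) and by the algorithm of Meek (2014).

Both $\gamma\to\beta$ and $\beta\to\alpha$ are in $\bar{\mathcal D}_2$. No 2-compatible graph contains both, as they form a directed trek from $\gamma$ to $\alpha$. Hence there is no greatest 2-compatible graph.

The last example shows that the acyclicity of $\mathcal A$ is needed in Theorems 9 and 10.

**Example 13.** Let $m=3$, and let $\mathcal G_0$ have the edges
$$2\to3,\quad 3\to2,\quad 1\leftrightarrow2,\quad 3\leftrightarrow4,\quad 1\leftrightarrow4,\quad 3\leftrightarrow5.$$
For $C=\{2,3\}$, we have $R_C(1)=\{2\}$ and $R_C(4)=\{3\}$. It follows that $\mathcal A$ contains $2\to3$ and $3\to2$, so these true edges violate (P3). One of the walks $2\to3\leftrightarrow4$ and $2\leftarrow3\leftrightarrow4$ is always connecting. Thus $\mathcal A$ also contains $2\to4$, although $2\notin\mathrm{an}(4)$.

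The edge $4\to3$ satisfies (P1). Indeed, if $3,4\notin C$, then $R_C(3)=C$. The sets $\{3\}$, $\{1,3\}$, and $\{3,5\}$ are single blocks, and $\{2,3\}$ was treated above. The edge also satisfies (P2), since $\alpha\rightsquigarrow_C3$ whenever $|C|\le1$ and $\alpha\notin C$.

However, suppose that a compatible graph contains $4\to3$. It has a trek between 1 and 4. This trek meets $\{2,3\}$, since otherwise $3\in R_{\{2,3\}}(1)$. So 2 or 3 is an ancestor of 1 or 4. Node 5 is joined by treks to both 2 and 3, and hence to 1 or 4. This is false in $\mathcal G_0$.

## 6 DISCUSSION

We have described exactly what the trek step says about possible parents, certain ancestors, and feedback. The additional rule needs no tests, and it can be inserted before the parent step of the existing screening algorithms without affecting their soundness.

For $m\ge3$, our description is complete only when the tests do not imply feedback. Otherwise (P1) and (P2) remain sound, but Example 13 shows that further rules are needed. We do not know whether $\bar{\mathcal D}_m$ can be computed in polynomial time in that case. All results concern the oracle case, and we have not studied the effect of errors in the tests.

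---

# Supplementary material

## 7 GRAPH THEORY

A walk is *open given $C$* if its colliders are in $C$ and its noncolliders are outside $C$. It is *linking* if, in addition, it has a head at each endpoint that belongs to $C$. Trivial walks count as linking. We write $x\sim_Cy$ if there is a linking walk between $x$ and $y$. The first two lemmas are standard manipulations of walks.

**Lemma 14.** The following hold in any DMG.

1. Deleting a loop from a linking walk leaves a linking walk.
2. If $x\sim_Cv$, $v\sim_Cy$, and $v\in\mathrm{an}(C)$, then $x\sim_Cy$.
3. For $x\notin C$, there is a $\mu$-connecting walk from $x$ to $y$ given $C$ if and only if $x\sim_Cy$.
4. For distinct $x,y\notin C$, we have $x\sim_Cy$ if and only if $x\sim_{C\cup\{y\}}y$, or $y\sim_{C\cup\{x\}}x$, or $x\sim_Cc\sim_Cy$ for some $c\in C$.

*Proof.* (1) If the loop is at a node of $C$, all marks at that node are heads. Otherwise, next to a head of the loop the walk ends or continues with a tail, so deletion creates no collider.

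(2) Concatenate the walks. If this makes $v$ a collider outside $C$, insert a *detour* along a shortest directed path from $v$ to $C$ and back.

(3) Detours make a $\mu$-connecting walk open. Conversely, a linking walk is $\mu$-connecting if $y\in C$. If $y\notin C$, we append the loop $y\to y$.

(4) Take a linking walk that visits $x$ and $y$ only at its ends. If it has a collider, the third alternative holds. Otherwise it has a head at an endpoint, and one of the first two holds. Conversely, in the first two cases we stop the walk at its first visit to the target, and in the third we use (2). ∎

By (1), we may disregard loops from now on. By (3) and (4), a DMG is compatible if and only if, for every small $C$ and every $x\notin C$, the nodes of $C$ linked to $x$ are those in $R_C(x)$. By (2), linked nodes of $C$ are then in the same block. In a compatible graph, we therefore have
$$v\sim_Cc,\ c\in C\quad\Longrightarrow\quad R_C(c)\subseteq R_C(v).\tag{$*$}$$

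**Lemma 15.** Let $x\ne y$, $A=\mathrm{an}(\{x,y\})$, $S\subseteq A$, and $x\sim_Sy$. Then some linking walk lies in $A$ and visits $x$ and $y$ only at its ends. It is open given every set that agrees with $S$ on $A\setminus\{x,y\}$. If the graph is acyclic and $x\notin\mathrm{an}(y)$, it has a head at $x$.

*Proof.* Cut a linking walk at its first visit to $y$ and at the last visit to $x$ before that. The result is linking. Each of its nodes is an ancestor of an endpoint or of a collider, and so lies in $A$. This gives the first two claims. A first edge $x\to v$ would have $v\in\mathrm{an}(x)$ or $v\in\mathrm{an}(y)$, and the last hypothesis excludes both. ∎

### 7.1 COMPATIBLE GRAPHS

**Lemma 16.** A compatible graph satisfies the following for every small $C$.

- (a) If $v\in\mathrm{an}(C)$, then $R_C(v)$ is a single block.
- (b) If $x\to y$ and $x\notin C$, then $R_C(x)\subseteq R_C(y)$.
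- (c) If $x\leftrightarrow y$ and $y\in\mathrm{an}(C)$, then $R_C(y)\subseteq R_C(x)$.

Conversely, a supergraph of a compatible graph is compatible if it satisfies (a)–(c).

*Proof.* For (a), we may assume $v\notin C$. A shortest directed path links $v$ to a node of $C$, and any two nodes linked to $v$ are linked to each other by Lemma 14(2). For (b), if $y\notin C$, we put $y\leftarrow x$ in front of a linking walk from $x$. If $y\in C$, then $R_C(x)$ is a block containing $y$. For (c), choose $c\in C$ with $y\sim_Cc$. Then $R_C(y)=R_C(c)$ and $x\sim_Cc$, and ($*$) applies.

For the converse, we must show that the supergraph has no extra links. Write a linking walk from $x\notin C$ to $c\in C$ as
$$x\leftarrow\dots\leftarrow w\mathbin{*\!\!\to}u\ \cdots\ c,$$
where $w\mathbin{*\!\!\to}u$ is the first edge with a head pointing forward. The nodes from $x$ to $w$ are outside $C$. Every node from $u$ onward is in $\mathrm{an}(C)$, because following directed edges along the walk leads from it to a collider or to $c$. By (a)–(c), all these nodes have the same block $R_C(c)$. The same conditions give $R_C(u)\subseteq R_C(w)\subseteq R_C(x)$. Hence $c\in R_C(x)$. ∎

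**Lemma 17.** For every compatible $\mathcal G$, there is a compatible $\mathcal G^\circ$ whose directed edges are all in $\mathcal A$ and whose ancestral relations all hold in $\mathcal G$.

*Proof.* Let $\mathcal G^+$ be maximal among the compatible supergraphs of $\mathcal G$ with the same ancestral relations as $\mathcal G$. Call a directed edge of $\mathcal G^+$ *spare* if it is not in $\mathcal A$.

Let $x\to y$ be spare. It satisfies (A1), so (A2) fails. Together with (b), this gives $R_C(x)\subseteq R_C(y)$ for every small $C$. If $y\in\mathrm{an}(C)$, both sets are blocks and they are equal. So the edge $x\leftrightarrow y$ satisfies (c) in both directions. By Lemma 16 and maximality, it is in $\mathcal G^+$.

Suppose also that $w\mathbin{*\!\!\to}x$ is in $\mathcal G^+$, with $w\ne y$, and consider the edge $w\mathbin{*\!\!\to}y$ with the same mark at $w$. On a linking walk it can be replaced by $w\mathbin{*\!\!\to}x\leftrightarrow y$ if $x\in C$, and by $w\mathbin{*\!\!\to}x\to y$ otherwise. Adding it changes neither links nor ancestry, so it is also in $\mathcal G^+$.

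Between two linked nodes, choose a linking walk of least length and, subject to that, with fewest spare edges. Suppose that it contains a spare edge $x\to y$. Then $x\notin C$. If this occurrence of $x$ is an endpoint, or if its other edge has a tail at $x$, we can replace $x\to y$ by $x\leftrightarrow y$. Otherwise the walk contains $w\mathbin{*\!\!\to}x\to y$. We can shorten this to $w\mathbin{*\!\!\to}y$, deleting the loop if $w=y$. Both cases contradict the choice of the walk. Hence deleting all spare edges preserves all links, and the result is $\mathcal G^\circ$. ∎

**Lemma 18.** Suppose that there is an acyclic compatible graph $\mathcal H$. If $x\to y$ is in $\mathcal A$, then no compatible graph has a closed directed walk through $x$ and $y$.

*Proof.* Suppose that a compatible $\mathcal G$ has such a walk, and let $C\ni x$ be as in (A2). Let $c$ be the first node of $C$ at or after $y$ on the walk. By (a) and (b), $R_C(y)=R_C(c)$, so $c$ and $x$ are in different blocks. List the visits to $C$ in cyclic order, and divide them into maximal runs within one block. There are at least two runs.

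Let $b$ end a run, and let $c_1,\dots,c_l$ be the next run. We claim that $b\in\mathrm{an}_{\mathcal H}(c_i)$ for all $i$. Otherwise, take the first $i$ for which this fails and let
$$S=\big(C\cap\mathrm{an}_{\mathcal H}(\{b,c_i\})\big)\setminus\{b\}.$$
For $j<i$, the node $c_j$ is a proper descendant of $b$ in $\mathcal H$, so $c_j\notin S$. The directed walk from $b$ to $c_i$ in $\mathcal G$ is therefore linking given $S$. By compatibility, $b\sim_Sc_i$ in $\mathcal H$. Lemma 15 now gives $b\sim_Cc_i$ in $\mathcal H$, although these nodes are in different blocks. This proves the claim.

The last node of each run is thus a proper ancestor in $\mathcal H$ of the last node of the next run. This contradicts acyclicity. ∎

## 8 PROOFS

The proof of Theorem 5 uses Theorems 9 and 10, whose proofs do not depend on Section 3.

*Proof of Theorem 4.* Let $\mathcal T$ be a trek graph. By Lemma 14(4), distinct nodes are adjacent if and only if they are linked given $\emptyset$. If $x<y$, a directed trek from $x$ to $y$ has a tail at $x$, so $x\in\mathrm{an}(y)$. Extending a trek by a directed path gives (T2).

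For (T1), we have $\alpha\in\mathrm{an}(\gamma)$, so $\alpha\to_{\mathcal T}\gamma$. Suppose that there is a directed trek from $\gamma$ to $\alpha$. If it contains $\beta$, its last part contradicts $\alpha<\beta$. Otherwise, extending it by a directed path from $\alpha$ to $\beta$ gives $\gamma\sim_{\{\beta\}}\beta$, which contradicts $\beta<\gamma$.

For (T3), note that if $v\to_{\mathcal T}x$ and $x<\gamma$, then every directed path from $v$ to $\gamma$ contains $x$. Otherwise we would have $\gamma\sim_{\{x\}}x$. So if $\alpha\approx\beta$, a directed path from $\alpha$ to $\gamma$ must visit $\beta$ and then visit $\alpha$ again. This is impossible.

Conversely, assume (T1)–(T3). Then $<$ is a strict partial order. Let $\mathcal H$ contain $x\to y$ when $x<y$ with no node strictly between them, and $x\leftrightarrow y$ when $x\approx y$. This graph is acyclic, and its trek graph contains $\mathcal T$.

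Consider a directed trek from $x$ to $y$ in $\mathcal H$. It consists of directed paths from $x'$ to $x$ and from $y'$ to $y$, where $x'=y'$ or $x'\approx y'$, and the first path avoids $y$. By (T2), every node on the first path is adjacent to $y$ in $\mathcal T$. In particular, $x$ and $y$ are adjacent, and it remains to exclude $y<x$.

If $y<x$, then (T3) shows that every node on the first path is comparable with $y$. No edge of $\mathcal H$ is directed from a node below $y$ to a node above $y$. Since the path ends above $y$, it also starts there. Hence $y'\le y<x'$, which contradicts both $x'=y'$ and $x'\approx y'$. ∎

*Proof of Theorem 5.* For $m=2$, the graph $\mathcal A$ is the relation $<$, which is transitive and acyclic by Theorem 4. The statement on ancestors follows from Theorem 9.

We apply Theorem 10. Condition (P1) says that $\beta\to_{\mathcal T}\gamma$ and that (R2) does not apply. It implies (P3). Given (P1), condition (P2) says that every $\alpha\notin\{\beta,\gamma\}$ adjacent to $\beta$ is adjacent to $\gamma$.

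If (P2) fails at $\alpha$, then $\beta\not\to_{\mathcal T}\alpha$ because (R2) does not apply. So (R1) applies. Conversely, suppose that (R1) applies at $\alpha$. If $\alpha$ and $\gamma$ were adjacent, we would have $\gamma<\alpha<\beta$, which contradicts $\beta\to_{\mathcal T}\gamma$. So (P2) fails. The retained edges are thus exactly those that satisfy (P1)–(P3). ∎

*Proof of Theorem 6.* A DMG on the given nodes is a certificate, so the problem is in NP.

We reduce from satisfiability. We may assume that no variable is repeated in a clause and that two clauses share at most one variable. To obtain the latter, give each occurrence of a variable its own copy, add copies until there are at least three, and join them by a cycle of implications.

We use two nodes $\beta$ and $\gamma$. For clause $j$, with literals $\ell_{j,1},\dots,\ell_{j,k_j}$, we add nodes $v_{j,0},\dots,v_{j,k_j}$, and nodes $r_{j,i}$ and $z_{j,i}$ for $1\le i\le k_j$. We prescribe the following outcomes.

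1. For $v\in\{v_{j,i-1},v_{j,i}\}$, we have $r_{j,i}<v$ and $v<z_{j,i}$.
2. If $\ell_{j,i}$ and $\ell_{j',i'}$ are complementary, then $v_{j,i}\approx v_{j',i'}$, while $v_{j,i-1}$ and $v_{j',i'-1}$ are nonadjacent.
3. We have $\beta\approx\gamma$ and $\beta\approx v_{j,0}$, while $\gamma$ and $v_{j,k_j}$ are nonadjacent.

Suppose that a DMG agrees with the outcomes and contains $\beta\to\gamma$. By (T2) and (T3), the nodes $v_{j,i-1}$ and $v_{j,i}$ are comparable in its trek graph. Select $\ell_{j,i}$ if $v_{j,i}<v_{j,i-1}$. By (T2) and outcome 2, complementary literals are not both selected. The edge $\beta\to\gamma$ makes $\gamma$ adjacent to $v_{j,0}$. If clause $j$ had no selected literal, (T2) would make $\gamma$ adjacent to $v_{j,k_j}$. So the formula is satisfiable.

Conversely, take any selection of literal occurrences without a complementary pair. Use the edges
$$r_{j,i}\to v_{j,i}\to v_{j,i-1}\to z_{j,i}$$
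if $\ell_{j,i}$ is selected, and
$$r_{j,i}\to v_{j,i-1}\to v_{j,i}\to z_{j,i}$$
if it is not. Add a bidirected edge for each prescribed $\approx$.

Ignoring directions, the directed edges form one tree for each clause. No bidirected edge has both ends in the same tree, and a trek contains at most one bidirected edge. A trek between nodes of one tree is therefore the unique path in that tree, and outcome 1 holds.

Two trees are joined by at most one bidirected edge. Hence a trek between $v_{j,i-1}$ and $v_{j',i'-1}$ in outcome 2 would require both literals to be selected. Finally, a trek between $\gamma$ and $v_{j,k_j}$ exists only if we add $\beta\to\gamma$ and clause $j$ has no selected literal.

The empty selection thus gives an acyclic DMG that agrees with the outcomes. If the formula is satisfiable, we select the true literals and can then add $\beta\to\gamma$. ∎

*Proof of Theorem 9.* Let $\mathcal H$ be acyclic and compatible, and let $x\to y$ be in $\mathcal A$. Suppose that $x\notin\mathrm{an}_{\mathcal H}(y)$. For any small $C\ni x$, the set
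$$S=\{y\}\cup\Big(\big(C\cap\mathrm{an}_{\mathcal H}(\{x,y\})\big)\setminus\{x\}\Big)$$
is small, and (A1) gives $x\sim_Sy$. Lemma 15 provides a walk with heads at both ends that is open given $C$. By ($*$), $R_C(x)\subseteq R_C(y)$. This contradicts (A2). Hence every ancestral relation of $\mathcal A$ holds in $\mathcal H$, and $\mathcal A$ is acyclic.

Now let $\mathcal A$ be acyclic and let $\mathcal G$ be compatible. The graph $\mathcal G^\circ$ of Lemma 17 has its directed edges in $\mathcal A$, so it is acyclic. By the first part, it has exactly the ancestral relations of $\mathcal A$. These all hold in $\mathcal G$. ∎

*Proof of Theorem 10.* Suppose that a compatible graph contains $\beta\to\gamma$. Condition (P1) follows from (a) and (b), and (P2) follows by appending the edge to a linking walk. If $\mathcal A$ is acyclic and has a directed path from $\gamma$ to $\beta$, then Theorem 9 places the nodes of that path on a closed directed walk in the compatible graph. This contradicts Lemma 18, so (P3) holds.

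For the converse, assume that $\mathcal A$ is acyclic and that (P1)–(P3) hold. Let $\mathcal H$ be an edge-minimal compatible subgraph of $\mathcal G_0^\circ$. Below, ancestors and links refer to $\mathcal H$. This graph is acyclic, and $\gamma\notin\mathrm{an}(\beta)$ by (P3). So the graph $\mathcal H'$ obtained by adding $\beta\to\gamma$ is acyclic. We verify (a)–(c) for $\mathcal H'$.

Condition (b) follows from (P1). Fix a small $C$. Conditions (a) and (c) are inherited from $\mathcal H$ unless $C$ gains ancestors. We may thus assume that $\gamma\in\mathrm{an}(C)$ and $\beta\notin\mathrm{an}(C)$. Let $a\in\mathrm{an}(\beta)\setminus\mathrm{an}(C)$ be one of the new ancestors. Every directed path from $a$ avoids $C$, so
$$R_C(a)\subseteq R_C(\beta)\subseteq R_C(\gamma),$$
and the last set is a block. It suffices to prove that
$$R_C(\gamma)\subseteq R_C(x)\quad\text{whenever }x=a\text{ or }x\leftrightarrow a.\tag{$**$}$$

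*Step 1. If ($**$) fails for some $x\notin C$, then $\gamma$ is a proper ancestor of $x$.*

Clearly $x\ne\gamma$. Let $\pi$ be a directed path from $a$ to $\beta$, preceded by $x\leftrightarrow a$ if $x\ne a$. This walk has no colliders and avoids $C$, so $x\sim_S\beta$ for every $S\subseteq C$. By (P2), $x\sim_S\gamma$ for every proper subset $S$ of $C$.

On the other hand, $x\not\sim_C\gamma$, since otherwise Lemma 14(2) and ($*$) would give ($**$). By Lemma 15, $x$ and $\gamma$ are then not linked given $C\cap\mathrm{an}(\{x,\gamma\})$. Hence $C\subseteq\mathrm{an}(\{x,\gamma\})$.

If $\gamma\notin C$, it has a proper descendant in $C$. By acyclicity, this descendant is not in $\mathrm{an}(\gamma)$, so it is in $\mathrm{an}(x)$. If $\gamma\in C$ and $\gamma\notin\mathrm{an}(x)$, we apply Lemma 15 to $x\sim_{C\setminus\{\gamma\}}\gamma$. The resulting walk has a head at $\gamma$, so $x\sim_C\gamma$, a contradiction. In both cases $\gamma\in\mathrm{an}(x)$, which proves Step 1.

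As $\gamma\notin\mathrm{an}(\beta)$, Step 1 gives ($**$) for $x=a$. Thus $R_C(a)=R_C(\gamma)$. If $x\leftrightarrow a$ and $x\in C$, then $x$ belongs to this block, and ($**$) holds again.

It remains to rule out a failure with $x\leftrightarrow a$ and $x\notin C$. In that case, $\gamma$ is a proper ancestor of $x$. We have $x\notin\mathrm{an}(a)$, because $\gamma\notin\mathrm{an}(\beta)$. We also have $a\notin\mathrm{an}(x)$, because otherwise (b) would give $R_C(\gamma)=R_C(a)\subseteq R_C(x)$. In particular, $a\notin\mathrm{an}(\gamma)$. Let
$$B=\mathrm{an}(\{a,x\})\setminus\{a,x\}.$$

*Step 2. For every $S\subseteq B$ with $|S|\le m-2$, there is a walk between $a$ and $x$ that is open given $S$, has heads at both ends, passes through $\gamma$, and has all its inner nodes in $B$.*

Let $S_1=S\cap\mathrm{an}(\{a,\gamma\})$. No descendant of $a$ is in $S_1$, so $a\sim_{S_1}\beta$, and (P2) gives $a\sim_{S_1}\gamma$. Lemma 15 provides a walk $\omega_1$ from $a$ to $\gamma$ within $\mathrm{an}(\{a,\gamma\})$. It avoids $x$, is open given $S$, and has a head at $a$. It also has a head at $\gamma$ if $\gamma\in S$.

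Let $S_2=S\cap\mathrm{an}(x)$. If $\gamma\notin\mathrm{an}(S_2)$, a directed path from $\gamma$ to $x$ avoids both $S$ and $a$, and we append it to $\omega_1$.

Suppose instead that $\gamma\in\mathrm{an}(S_2)$. Since $a\notin\mathrm{an}(x)$, the walk $\pi$ avoids $S_2$, and (P2) gives $x\sim_{S_2}\gamma$. Lemma 15 provides a walk $\omega_2$ from $\gamma$ to $x$ within $\mathrm{an}(x)$. It avoids $a$, is open given $S$, and has a head at $x$. It also has a head at $\gamma$ if $\gamma\in S$. We concatenate $\omega_1$ and $\omega_2$. If $\gamma$ becomes a collider outside $S$, we insert a detour to $S_2$, which stays within $\mathrm{an}(x)\setminus\{x\}$. This proves Step 2.

*Step 3. The edge $x\leftrightarrow a$ can be deleted from $\mathcal H$.*

Let $D$ be small, and consider a linking walk given $D$, from a node outside $D$ to a node of $D$, that uses this edge. As in the proof of Lemma 16, one of $a$ and $x$ is an ancestor of some $d\in D$. Since $\mathcal H$ is acyclic and neither of $a$ and $x$ is an ancestor of the other, $d\notin B$. Hence $S=D\cap B$ has at most $m-2$ elements. The walk from Step 2 is open given $D$, and it can replace every use of $x\leftrightarrow a$.

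So $\mathcal H$ remains compatible without this edge, which contradicts minimality. This proves ($**$), and $\mathcal H'$ is compatible by Lemma 16. ∎
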